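\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\A{{\mathcal A}}
\def\Sc{{\mathcal S}}
\def\E{{\mathbb E}}
\def\eps{\varepsilon}
\def\tc{t_{\mathrm c}}

\begin{document}

\title{Repaying Federal Student Loans without Forecasting Income}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cheapest way to repay a student loan depends on decades of future income. This paper finds repayment strategies that use no forecast and no probabilistic model, and compares their cost, on every income path and for every balance, with the minimal cost under perfect foresight. With compound interest, an explicit strategy attains the least possible worst-case ratio between the two costs. If forgiveness is taxed at rate $\omega$ and minimum payments are at least a fraction $\eta$ of maximum payments, foresight saves at most the fraction $(1-\eta)(1-\sqrt\omega)/(1+\sqrt\omega)$ of its cost, a bound that is sharp once the product of loan spread and horizon is at least $\frac12\log(1/\omega)$. With simple interest, we find for all loan terms the best enrollment rule, that is, the best rule for switching once from maximum to minimum payments. Under an explicit condition, it is within an explicit factor of the best deterministic strategy, and the factor is one at a zero discount rate. We also find the exact minimax regret when the tax rate and future debt cancellations are unknown: among all strategies for compound interest, and among enrollment rules, with proportional cancellations, for simple interest.
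\end{abstract}

\section{Introduction}

A graduate who pays more than the minimum on a federal student loan is making a bet on future income. If income stays low, the balance is eventually forgiven, and much of the extra payment is lost. If income rises, income-driven payments extinguish the loan anyway, and the extra payment saves years of interest. The bet is settled up to twenty-five years later, and it cannot be undone.

Guasoni, Huang and Khalili \cite{GHK} and Guasoni and Huang \cite{GH} solve the repayment problem when future income is known and interest compounds. Below a critical balance the borrower pays as much as possible. Above it, she does so until a critical horizon and then pays the minimum. Unpaid interest on federal loans is usually simple, however. For that contract, \cite{GH} finds the solution for very small and very large balances and leaves intermediate ones open. It also sets aside income risk, and treats debt cancellation only qualitatively, because any model of future policy would be arbitrary.

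These omissions matter because the critical balance depends on the entire future path of income, so a borrower does not know on which side of it she stands. This paper asks what she can guarantee without such knowledge. We retain the contract of \cite{GH}, let the minimum and maximum payments be revealed only as time passes, and compare the borrower with a twin who knows their whole path in advance.

With compound interest the answer is complete (Theorem~\ref{th:main}). The borrower pays the maximum until the critical horizon, then tapers her payments according to an explicit schedule, and drops to the minimum when maximum payments would have cleared the loan. In the calibration of \cite{GH}, the twin never pays more than about 15\% less than she does. No strategy, even a randomized one, has a better guarantee. As the guarantee holds path by path, it gives sharp bounds on the value of the loan under arbitrary stochastic income. It also quantifies the suggestion in \cite{GH} that minimizing cost and minimizing risk are largely compatible (Corollary~\ref{cor:random}).

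With simple interest, the twin's optimal plan is not available as a benchmark, and the comparison must be made with every feasible plan. The main tool is a reduction to two futures (Lemma~\ref{lem:two}). Once the borrower has enrolled in the income-driven scheme, the worst case is either that nobody pays anything more, or that the twin clears the loan at once while the borrower pays interest until the horizon and then repays in full. This reduction yields the optimal enrollment rule for all balances and loan terms (Theorem~\ref{th:simple}). In the calibration with a 3\% discount rate, its worst-case cost ratio is 1.52, and no deterministic strategy of any form goes below 1.48. At a 6\% discount rate the two numbers are 1.188 and 1.186. We do not close this gap for positive discount rates, nor do we compute the twin's optimal plan.

The same approach handles debt cancellation without assumptions on its likelihood or timing. Because the twin may now pay nothing, performance is measured by the difference in costs. The resulting rule is to pay the maximum until a fixed budget is spent, subject to a deadline if interest is simple, and then enroll. It minimizes the worst-case difference among all strategies under compound interest (Theorem~\ref{th:cancel}), and among enrollment rules under simple interest with proportional cancellations (Theorem~\ref{th:cancelsimple}).

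The criteria used here are classical. Worst-case cost ratios come from competitive analysis \cite{ST}, minimax regret from \cite{Sav}, and comparisons with a clairvoyant in expectation from prophet inequalities \cite{KS}. Competitive analysis has been applied to rent-or-buy decisions \cite{KMRS}, leasing \cite{EKL}, and mortgage refinancing \cite{EK}. Our strategies follow the threat-based principle of \cite{EFKT}, which is to do just enough to withstand the worst continuation. Splitting a decision to balance two regrets appears in \cite{Man}, and the tradeoff in Proposition~\ref{prop:frontier} is in the spirit of \cite{PSK}. The features specific to student loans are that the unknown input forces payments as well as limiting them, that the debt may be forgiven, and that interest accrues on the running minimum of the balance. Income risk has been studied in calibrated life-cycle models such as \cite{CEY}, but we are not aware of earlier model-free guarantees for this contract.

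As in \cite{GH}, rates are constant and unused payment capacity cannot be carried forward. Default and refinancing are excluded. The scenarios that establish sharpness involve abrupt changes in payment bounds, so a borrower who can rule them out may do better.

Section~\ref{sec:main} states the results for compound interest, and Section~\ref{sec:simple} those for simple interest. Sections~\ref{sec:proofs} and~\ref{sec:proofsimple} contain the respective proofs, which are self-contained. Section~\ref{sec:conc} concludes.

\section{Model and Main Result}\label{sec:main}

A loan has initial balance $x>0$ and interest rate $\rho=r+\beta$, where $r\ge0$ is the borrower's discount rate and $\beta>0$ is the spread. At time $T>0$ the remaining balance is forgiven and taxed at rate $\omega\in(0,1)$.

A \emph{scenario} $\xi=(m,M)$ is a pair of integrable functions on $[0,T]$ with $0\le m\le M$, which are the minimum and maximum payment rates. They may vanish, as they do when income is below subsistence. For $\eta\in[0,1)$, let $\Sc_\eta$ be the set of scenarios with $m\ge\eta M$. A \emph{plan} $\alpha\in\A(\xi)$ is a measurable function with $m\le\alpha\le M$. With compound interest, the balance follows
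\[
db_t=(\rho b_t-\alpha_t)\,dt,\qquad b_0=x,
\]
until it reaches zero, where it remains. The present value of payments up to time $t$, the total cost, and the cost with perfect foresight are
\begin{equation}\label{eq:J}
\Pi_t:=\int_0^te^{-rs}\alpha_s1_{\{b_s>0\}}\,ds,\qquad
J(\alpha):=\Pi_T+\omega e^{-rT}b_T,\qquad
v(\xi):=\inf_{\alpha\in\A(\xi)}J(\alpha).
\end{equation}

A \emph{strategy} assigns a plan $\alpha^\xi\in\A(\xi)$ to each scenario without anticipation: if two scenarios agree on $[0,t]$, then so do their plans, almost everywhere. Its \emph{ratio} is the supremum of $J(\alpha^\xi)/v(\xi)$ over scenarios. Strategies are deterministic unless stated otherwise. A \emph{randomized} strategy is drawn independently of the scenario and is charged its expected cost.

A dollar of initial balance costs $c(t)$ if repaid at time $t$, at most $C$, and $K$ if forgiven, where
\[
c(t):=e^{\beta t},\qquad C:=e^{\beta T},\qquad K:=\omega C.
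\]
The critical horizon of \cite{GHK,GH} is $\tc:=(T+\beta^{-1}\log\omega)^+$, after which $c>K$. Denote by
\[
t_M:=\inf\Big\{t:\int_0^te^{-\rho s}M(s)\,ds\ge x\Big\}\wedge T
\]
the time at which maximum payments would end the loan. The borrower observes this time when it arrives. For $\eps\ge0$, define the strategy
\begin{equation}\label{eq:taper}
\alpha^\eps_t:=\begin{cases}
M(t),&t\le\tc,\\[2pt]
\max\Big\{m(t),\ M(t)\Big(1-\dfrac{\eps}{e^{\beta(T-t)}-1}\Big)\Big\},&\tc<t<t_M,\\[6pt]
m(t),&\text{otherwise}.
\end{cases}
\end{equation}

\begin{theorem}\label{th:main}
Let interest be compound, and set
\begin{equation}\label{eq:L}
L:=(1-\eta)\frac{(c_*-K)(C-c_*)}{c_*(C-K)},\qquad c_*:=\max\{1,\sqrt{KC}\},\qquad R:=\frac1{1-L}.
\end{equation}
For any $x>0$, the strategy $\alpha^*:=\alpha^{R-1}$ satisfies $J(\alpha^*)\le R\,v(\xi)$ for all $\xi\in\Sc_\eta$. No deterministic or randomized strategy has a ratio below $R$ on $\Sc_\eta$. Moreover,
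\[
L\le(1-\eta)\frac{1-\sqrt\omega}{1+\sqrt\omega},
\]
with equality if and only if $\beta T\ge\frac12\log(1/\omega)$.
\end{theorem}

The number $L$ is the largest share of the borrower's cost that foresight can save. Once the spread is moderately large, it depends on neither the interest rates nor the horizon.

For illustration, take the parameters of \cite{GH}: $T=25$, $\omega=40\%$, $\rho=7.54\%$, $r=3\%$, and payments between 10\% and 30\% of income above subsistence, so that $\eta=1/3$. Then $L\approx15.0\%$ and $R\approx1.177$. The borrower pays 30\% of such income for 4.8 years. The share then drops to about 26\% and declines to 10\% by year 19.8, unless $t_M$ comes first.

A borrower who trusts a forecast may want more protection against one kind of error than the other. The next result describes all the possibilities.

\begin{proposition}\label{prop:frontier}
Let $\eps_1,\eps_2\ge0$. There is a strategy, possibly randomized, that costs at most $(1+\eps_2)v$ in the scenarios of $\Sc_\eta$ where maximum payments are optimal, and at most $(1+\eps_1)v$ in the others, if and only if
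\begin{equation}\label{eq:frontier}
\eps_1\Big(\frac K{c-K}+\eta\Big)+\eps_2\,\frac c{C-c}\ge1-\eta\qquad\text{for all }c\in(K\vee1,C).
\end{equation}
In that case, $\alpha^{\eps_2}$ is such a strategy.
\end{proposition}

In the example, insisting on exact optimality whenever maximum payments are best ($\eps_2=0$) exposes the borrower to an excess cost of 67\%. Insisting on it in the other scenarios ($\eps_1=0$) exposes her to 100\%. Tapering keeps both below 18\%.

Suppose now that income is random. Call a real functional $\varphi$ of bounded random costs a \emph{criterion} if it is monotone and positively homogeneous. Examples are the mean, quantiles, expected shortfall, and the essential supremum.

\begin{corollary}\label{cor:random}
Let $(m,M)$ be any progressively measurable process with paths in $\Sc_\eta$, and let the infima below range over progressively measurable plans.
\begin{itemize}
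\item[(i)] $\E[v]\le\inf_\alpha\E[J(\alpha)]\le R\,\E[v]$. No smaller constant is valid for all such processes.
\item[(ii)] $\varphi(J(\alpha^*))\le R\inf_\alpha\varphi(J(\alpha))$ for every criterion $\varphi$. For each $R'<R$, there is a process for which no plan is within the factor $R'$ of optimal for both the mean and the essential supremum.
\end{itemize}
\end{corollary}

Thus, averaging the deterministic value of \cite{GHK,GH} over income paths understates the stochastic value of the loan by at most the fraction $L$, whatever the law of income.

Finally, let policy be unknown too. A \emph{policy scenario} consists of a pair $(m,M)\in\Sc_0$, a tax rate $\omega\in[0,1]$ revealed at $T$, and finitely many cancellations revealed when they occur. A cancellation at time $s_i\in(0,T)$ replaces the balance $b$ with $(\gamma_ib-\ell_i)^+$, where $\gamma_i\in[0,1]$ and $\ell_i\ge0$. This form includes both proportional and fixed-dollar relief. The \emph{regret} of a strategy is the supremum of $(J-v)/x$ over policy scenarios.

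\begin{theorem}\label{th:cancel}
Let interest be compound, and set
\[
V:=\begin{cases}1-e^{-\beta T},&\beta T\le\log2,\\ e^{\beta T}/4,&\beta T>\log2.\end{cases}
\]
The strategy that pays the maximum until $\Pi_t=Vx$, and the minimum afterwards, has regret $V$. No deterministic or randomized strategy has a smaller regret.
\end{theorem}

\section{Simple Interest}\label{sec:simple}

With simple interest, only the principal $p$ earns interest, and payments go first to the accrued interest $I:=b-p$. As in \cite{GH},
\begin{equation}\label{eq:simple}
db_t=(\rho p_t-\alpha_t)\,dt,\qquad p_t=\min_{s\le t}b_s,\qquad b_0=x,
\end{equation}
until the balance reaches zero. Costs are still given by \eqref{eq:J}, and scenarios range over $\Sc_0$. An \emph{enrollment rule} is a strategy whose plan has the form $M1_{[0,\theta]}+m1_{(\theta,T]}$ in every scenario, where $\theta$ may depend on the scenario.

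The cost of a dollar of principal now depends on when its interest is paid. Write $D(t):=e^{-rt}$ and $\kappa:=\omega D(T)$. In this section and in Section~\ref{sec:proofsimple}, redefine $c$, $C$ and $K$ by
\[
c(t):=D(t)+\rho\int_0^tD(s)\,ds,\qquad h(t):=D(t)(1+\rho t),\qquad C:=c(T),\qquad K:=\omega h(T).
\]
A dollar repaid at $t$ costs $c(t)$ if its interest is paid as it accrues, and $h(t)$ if its interest is deferred until $t$. Set also
\[
B(t):=C-c(t),\qquad w(t):=D(t)-\kappa\big(1+\rho(T-t)\big),\qquad n(t):=c(t)-w(t).
\]
Here $B(t)$ is the most that can be lost by not repaying a dollar at $t$, while $w(t)$ is the loss from repaying it if it would have been forgiven. The cost of a dollar that is serviced until $t$ and then left for forgiveness is $n(t)$.

Let $t^*$ be the first time at which $n(t)h(t)=KC$. Lemma~\ref{lem:times} shows that $t^*\in(0,T)$. Define
\begin{equation}\label{eq:Rstar}
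R^*:=\max_{0\le t\le t^*}Q(t),\qquad Q(t):=\frac{B(t)n(t)+w(t)^+C}{B(t)K+w(t)^+h(t)}.
\end{equation}

\begin{theorem}\label{th:simple}
Let interest be simple, and fix any $x,\beta,T>0$, $r\ge0$ and $\omega\in(0,1)$.
\begin{itemize}
\item[(i)] Consider the rule that pays the maximum until the first time $\theta$ at which
\begin{equation}\label{eq:rule}
x+\int_0^\theta c'(s)p_s\,ds+B(\theta)p_\theta\ \le\ R^*\Big(x+\int_0^\theta h'(s)p_s\,ds\Big),
\end{equation}
and the minimum afterwards. In every scenario, $\theta\le t^*$ and $J\le R^*v$. The bound also holds if the actual tax rate is any number in $[\omega,1]$.
\item[(ii)] No enrollment rule has a ratio below $R^*$.
\item[(iii)] If $w(t^*)\ge0$, no deterministic strategy has a ratio below $R^*h(t^*)/c(t^*)$. If in addition $r=0$, the rule in (i) is therefore optimal among all deterministic strategies.
\end{itemize}
\end{theorem}

The rule depends only on the history of the borrower's own principal. The left side of \eqref{eq:rule} bounds her total cost if she enrolls now. The parenthesis on the right is a lower bound on the cost of any plan that clears the loan by now. She enrolls as soon as the former is at most $R^*$ times the latter.

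Evaluating the formulas for $T=25$, $\omega=40\%$ and $\rho=7.54\%$ gives the following values.
\begin{center}
\begin{tabular}{ccccc}
$r$&$t^*$ (years)&$w(t^*)$&$R^*$&lower bound in (iii)\\\hline
3\%&5.05&0.39&1.516&1.483\\
6\%&0.72&0.70&1.188&1.186
\end{tabular}
\end{center}
These figures allow any $m\le M$, and so are not directly comparable with those for $\eta=1/3$ in Section~\ref{sec:main}.

The proof rests on the next lemma. For a given plan, define
\begin{equation}\label{eq:XN}
X_t:=\Pi_t+D(t)b_t,\qquad N_t:=\Pi_t+\kappa\big(b_t+\rho(T-t)p_t\big).
\end{equation}
These are the total costs if the loan is cleared at $t$, and if nothing is paid after $t$, respectively.

\begin{lemma}\label{lem:two}
Let $\omega\in[0,1]$. Consider two loans that follow \eqref{eq:simple}, with arbitrary initial balances and integrable payment rates $\alpha,\tilde\alpha\ge0$. Suppose that, for some $\theta\in[0,T]$,
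\[
p_\theta\le\tilde p_\theta,\qquad I_\theta\le\tilde I_\theta,\qquad\alpha\le\tilde\alpha\ \text{ on }(\theta,T].
\]
Then
\begin{equation}\label{eq:two}
J-\tilde J\le\max\big\{N_\theta-\tilde N_\theta,\ \ X_\theta+B(\theta)p_\theta-\tilde X_\theta\big\}.
\end{equation}
The right side is nonincreasing in $\omega$, so it also bounds $J-\tilde J$ for any tax rate in $[\omega,1]$.
\end{lemma}

Each loan may move between positive and negative amortization any number of times, and either may be paid off first. The lemma says that no such history is worse than one of two explicit futures.

It also applies to unknown policy. Consider policy scenarios whose cancellations are proportional, in that they multiply both principal and accrued interest by $\gamma_i\in[0,1]$. Let $t^\circ\in(0,T)$ be the first time at which $c(t)-D(t)+h(t)=C$, and set
\[
V^*:=\max_{0\le t\le t^\circ}U(t),\qquad U(t):=c(t)-\frac{D(t)h(t)}{B(t)+D(t)}.
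\]

\begin{theorem}\label{th:cancelsimple}
Let interest be simple and cancellations proportional. The rule that enrolls when $\Pi_t$ reaches $V^*x$, or at $t^\circ$ if that is earlier, has regret $V^*$. No enrollment rule has a smaller regret. No deterministic strategy has regret below $V^*-(c-h)(t^\circ)$, which equals $V^*$ when $r=0$.
\end{theorem}

In the example with $r=3\%$, the borrower enrolls once her payments reach 54\% of the initial balance in present value, and after about eight years at the latest.

\section{Proofs for Section~\ref{sec:main}}\label{sec:proofs}

We first recall the solution under perfect foresight. We then prove Proposition~\ref{prop:frontier}, which implies Theorem~\ref{th:main} and Corollary~\ref{cor:random}, and treat cancellations last.

Let $Y^\alpha_t:=x\wedge\int_0^te^{-\rho s}\alpha_s\,ds$ be the part of the initial balance repaid by time $t$. Then $b_t=e^{\rho t}(x-Y^\alpha_t)$, and
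\begin{equation}\label{eq:JY}
J(\alpha)=\int_0^Tc\,dY^\alpha+K(x-Y^\alpha_T)=Kx-\int_0^{\tc}Y^\alpha\,dc+\int_{\tc}^T(c-K)\,dY^\alpha.
\end{equation}
The second equality is an integration by parts, using $c(\tc)=K$ if $\tc>0$. Denote the max-min plan by $\bar\alpha:=M1_{[0,\tc]}+m1_{(\tc,T]}$. The next lemma is due to \cite{GHK,GH} for $0<m<M$. We include a short proof that covers all scenarios.

\begin{lemma}\label{lem:offline}
If $a\in\A(\xi)$ pays off the loan, then $J(M)\le J(a)$. Otherwise, $J(\bar\alpha)\le J(a)$. Hence $v=J(M)\wedge J(\bar\alpha)$.
\end{lemma}

\begin{proof}
If $Y^a_T=x$, then $J(a)=Cx-\int_0^TY^a\,dc$. The same formula holds for $M$, and $Y^M\ge Y^a$. If $Y^a_T<x$, then $Y^{\bar\alpha}\ge Y^a$ on $[0,\tc]$, while $dY^{\bar\alpha}\le e^{-\rho t}m\,dt\le dY^a$ on $(\tc,T]$. The claim follows from \eqref{eq:JY}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:frontier}]
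\emph{Sufficiency.} Assume \eqref{eq:frontier} and write $\alpha=\alpha^{\eps_2}$. If $t_M\le\tc$, the plans $\alpha$, $M$ and $\bar\alpha$ coincide until the loan is paid off, so $\alpha$ is optimal. Let $t_M>\tc$.

At $t_M$, the plan $\alpha$ has repaid $\int_0^{t_M}e^{-\rho t}(M-\alpha)\,dt$ less than the plan $M$. Each dollar of this shortfall eventually costs at most $C$. By \eqref{eq:taper}, $(C-c)(M-\alpha)\le\eps_2cM$ before $t_M$. Therefore
\[
J(\alpha)-J(M)\le\int_0^{t_M}(C-c)e^{-\rho t}(M-\alpha)\,dt\le\eps_2\int_0^{t_M}c\,dY^M\le\eps_2J(M).
\]

If $M$ is not optimal, Lemma~\ref{lem:offline} shows that $v=J(\bar\alpha)$ and that $\bar\alpha$ does not pay off the loan. On $(\tc,t_M)$, the bound $m\ge\eta M$ and \eqref{eq:frontier} give
\[
(c-K)(\alpha-m)\le(c-K)M\Big(1-\eta-\frac{\eps_2c}{C-c}\Big)^+\le\eps_1\big(KM+(c-K)m\big).
\]
As $dY^\alpha\le e^{-\rho t}\alpha\,dt$, it follows from \eqref{eq:JY} that
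\begin{align*}
J(\alpha)-J(\bar\alpha)&\le\int_{\tc}^{t_M}(c-K)e^{-\rho t}(\alpha-m)\,dt\\
&\le\eps_1\Big(K(x-Y^M_{\tc})+\int_{\tc}^T(c-K)e^{-\rho t}m\,dt\Big)\le\eps_1J(\bar\alpha).
\end{align*}

\emph{Necessity.} Fix $u\in(\tc,T)$, write $c=c(u)$, and take $\delta>0$ small. In the scenario $\xi_1$, set $M(t)=xe^{\rho t}/\delta$ and $m=\eta M$ on $(u,u+\delta]$, and $m=M=0$ elsewhere. The scenario $\xi_2$ differs only on $(T-\delta,T]$, where $m(t)=M(t)=xe^{\rho t}/\delta$. Every plan pays off the loan in $\xi_2$, so $M$ is optimal there. As $\delta\downarrow0$,
\[
v(\xi_1)=x\big(\eta c+(1-\eta)K\big)+o(1),\qquad v(\xi_2)=xc+o(1).
\]
In particular, $M$ is not optimal in $\xi_1$ for small $\delta$. For any strategy, $q:=\E[Y_{u+\delta}]/x\in[\eta,1]$ is the same in both scenarios. Its expected costs in them are
\begin{equation}\label{eq:twocosts}
x\big(qc+(1-q)K\big)+o(1)\qquad\text{and}\qquad x\big(qc+(1-q)C\big)+o(1),
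\end{equation}
with errors uniform over strategies. The two guarantees thus require
\[
q-\eta\le\eps_1\Big(\frac K{c-K}+\eta\Big)+o(1),\qquad1-q\le\frac{\eps_2c}{C-c}+o(1).
\]
Adding these inequalities and letting $\delta\downarrow0$ yields \eqref{eq:frontier}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For $\eps_1=\eps_2=\eps$, condition \eqref{eq:frontier} is equivalent to
\[
\frac\eps{1+\eps}\ge\Lambda(c):=(1-\eta)\frac{(c-K)(C-c)}{c(C-K)}\qquad\text{for all }c\in(K\vee1,C).
\]
The function $(c-K)(C-c)/c=K+C-c-KC/c$ is strictly concave, with maximum at $\sqrt{KC}\in(K,C)$. The supremum of $\Lambda$ over $(K\vee1,C)$ is therefore $L$, and the least feasible $\eps$ is $R-1$. Finally, $\Lambda(\sqrt{KC})=(1-\eta)(1-\sqrt\omega)/(1+\sqrt\omega)$, and $KC\ge1$ is equivalent to $\beta T\ge\frac12\log(1/\omega)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
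For any plan $\alpha$, we have $v\le J(\alpha)$ and $J(\alpha^*)\le Rv$ on every path. This gives all the inequalities.

For sharpness, let the scenario be $\xi_2$ with probability $\pi$ and $\xi_1$ otherwise, with the natural filtration. If $\pi=(c-K)/(C-K)$, then \eqref{eq:twocosts} shows that every plan has mean cost $xc+o(1)$. On the other hand, $\E[v]=xc(1-\Lambda(c))+o(1)$. Letting $c\to c_*$ proves (i).

For (ii), take $\pi=\delta$. The plan $\bar\alpha$ has mean cost $v(\xi_1)+o(1)$, and the plan $M$ has maximal cost $v(\xi_2)+o(1)$. A plan within the factor $R'$ for both criteria thus costs at most $R'v(\xi_i)+o(1)$ in each $\xi_i$. If such a plan existed for all $u$ and all small $\delta$, the necessity argument above would give $R'\ge R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cancel}]
Note that $V=\max_{1\le c\le C}c(C-c)/C$. For the lower bound, use $\xi_1$ and $\xi_2$ with $\eta=0$, $\omega=0$ and any $u\in(0,T)$. By \eqref{eq:twocosts}, the regret is at least $\min_q\max\{qc,(1-q)(C-c)\}=c(C-c)/C$.

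For the upper bound, let $\alpha$ be the plan in the statement and $\theta$ its switching time, with $\theta=T$ if the budget is never reached. Let $a$ be any other plan. Denote by $y$ and $y^a$ the corresponding right-continuous balances multiplied by $e^{-\rho t}$. Cancellations preserve the order of balances, so $y\le y^a$ on $[0,\theta]$. If this inequality persists until $T$, then after $\theta$ the plan $\alpha$ pays no more than $a$, tax included. In that case $J(\alpha)-J(a)\le Vx$.

Otherwise, $\theta<T$ and $\Pi_\theta=Vx$. At $\sigma:=\inf\{t\ge\theta:y^a_t<y_t\}$ we have $y_\sigma=y^a_\sigma>0$, because a cancellation cannot reverse the order. Afterwards $y\ge y^a$, since $\alpha\le a$. Integrating by parts, the cost incurred by $\alpha$ after $\sigma$ is
\[
c(\sigma)y_\sigma+\int_\sigma^Ty\,dc-\sum_{s_i>\sigma}c(s_i)(y_{s_i-}-y_{s_i})-(C-K)y_T,
\]
and likewise for $a$. The amount cancelled is nondecreasing in the balance. Hence the difference in costs after $\sigma$ is at most $\int_\sigma^T(y-y^a)\,dc\le y_\sigma(C-c(\theta))$.

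Let $\Gamma_t:=\prod_{s_i\le t}\gamma_i$. On $[0,\sigma]$ both balances are positive, so $\Gamma_\sigma>0$ and
\[
\frac{y_\sigma}{\Gamma_\sigma}=x-\int_0^\sigma\frac{e^{-rs}\alpha_s}{c(s)\Gamma_s}\,ds-\sum_{s_i\le\sigma}\frac{e^{-\rho s_i}\ell_i}{\Gamma_{s_i}}.
\]
This identity gives $y_\sigma\le\Gamma_\sigma x(1-V/c(\theta))$. It also holds with $a$ in place of $\alpha$, so the difference in costs up to $\sigma$ equals
\[
\int_0^\sigma e^{-rs}(\alpha_s-a_s)\Big(1-\frac{c(\theta)\Gamma_\sigma}{c(s)\Gamma_s}\Big)ds.
\]
For $s>\theta$ the integrand is nonpositive. For $s\le\theta$ it is at most $e^{-rs}\alpha_s(1-\Gamma_\sigma)$. Altogether,
\[
J(\alpha)-J(a)\le(1-\Gamma_\sigma)Vx+\Gamma_\sigma x\Big(1-\frac V{c(\theta)}\Big)\big(C-c(\theta)\big)\le Vx,
\]
where the last step uses $V\ge c(\theta)(C-c(\theta))/C$.
\end{proof}

\section{Proofs for Section~\ref{sec:simple}}\label{sec:proofsimple}

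The argument splits the principal into layers and bounds the cost of each. The same bound applies to the \emph{difference} between two loans, which leads to Lemma~\ref{lem:two}. The upper bounds in the theorems follow by comparing layers at the time of enrollment, and the lower bounds from explicit scenarios.

\subsection{Preliminaries}

Direct differentiation gives
\begin{equation}\label{eq:derivs}
c'=\beta D,\qquad h'=(\beta-r\rho t)D,\qquad n'=\rho(D-\kappa),\qquad c(0)=h(0)=1,\quad n(0)=K.
\end{equation}
Thus $c-h$ is nonnegative and nondecreasing. For any plan, \eqref{eq:simple} and \eqref{eq:XN} yield
\begin{equation}\label{eq:ident}
X'=D(\beta p-rI),\qquad N=X-(D-\kappa)I-wp,\qquad J=X_T-(D(T)-\kappa)b_T.
\end{equation}
We repeatedly use the following \emph{endpoint principle}: a function whose derivative is $D$ times a nondecreasing function attains its maximum over a compact interval at an endpoint.

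\begin{lemma}\label{lem:times}
Let $\bar t:=T\wedge\beta/(r\rho)$, with $\bar t=T$ if $r=0$. Then $h$ is strictly increasing on $[0,\bar t]$, and $t^*,t^\circ\in(0,\bar t)$. Moreover,
\begin{equation}\label{eq:Qbounds}
\frac nK\le Q\le\frac Ch\ \text{ on }[0,t^*],\qquad1<\frac C{h(t^*)}\le R^*<C.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:derivs}, $h$ increases strictly up to its maximum over $[0,T]$, attained at $\bar t$. Whether or not $\bar t=T$, we have $B(\bar t)=\rho\bar t\,(D(\bar t)-D(T))$. Hence
\[
0\le C-h(\bar t)=\rho\int_0^{\bar t}\big(D(s)-D(T)\big)ds<n(\bar t)-K\le c(\bar t)-D(\bar t).
\]
Thus $c-D+h>C$ at $\bar t$. As $K\le h(\bar t)$, also $K(C-h)<h(n-K)$ at $\bar t$, which means $nh>KC$. Both $c-D+h$ and $nh$ increase strictly on $[0,\bar t]$, starting from $1<C$ and $K<KC$. This locates $t^\circ$ and $t^*$.

Next, $Q$ is a weighted average of $n/K$ and $C/h$, with positive weight on $n/K$. On $[0,t^*]$ the first increases from $1$, the second decreases from $C$, and they meet at $t^*$. This gives \eqref{eq:Qbounds}.
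\end{proof}

\begin{lemma}\label{lem:comp}
If two loans satisfy $p_s\ge\tilde p_s$, $I_s\ge\tilde I_s$ and $\alpha\le\tilde\alpha$ on $(s,T]$, then $p\ge\tilde p$ and $I\ge\tilde I$ on $[s,T]$.
\end{lemma}

\begin{proof}
Consider the times at which both balances are positive, and let $\mu_t:=\max_{[s,t]}(\tilde b-b)^+$. As $p_t=p_s\wedge\min_{[s,t]}b$, we have $\tilde p_t-p_t\le\mu_t$, whence $\mu_t\le\rho\int_s^t\mu_u\,du$. Gronwall's inequality gives $\mu=0$, so $b\ge\tilde b$ and $p\ge\tilde p$. The formula
\[
I_t=\max\Big\{I_s+\int_s^t(\rho p-\alpha),\ \max_{s\le u\le t}\int_u^t(\rho p-\alpha)\Big\}
\]
then gives $I\ge\tilde I$. The second loan is paid off no later than the first, and after that time the claim is trivial.
\end{proof}

\begin{lemma}\label{lem:layer}
Let $s\le t$ and $0\le k\le D(t)$, and let $f\ge0$ be integrable. Let $Z$ be absolutely continuous on $[s,t]$, with $Z_s\ge g>0$ and
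\[
Z'_u\ge\rho\Big(g\wedge\min_{[s,u]}Z\Big)^+-f_u\qquad\text{for a.e. }u.
\]
For $z\in(0,g)$, set $\tau_z:=\inf\{u\in[s,t]:Z_u<z\}$, with $\inf\emptyset=\infty$. Then
\[
\int_s^tDf+kZ_t\ge\int_0^g\big(D(\tau_z)1_{\{\tau_z\le t\}}+k1_{\{\tau_z>t\}}\big)\Big(\frac{Z_s}g+\rho(\tau_z\wedge t-s)\Big)dz.
\]
\end{lemma}

\begin{proof}
Let $F_u:=\int_s^uf$ and $A_z(u):=Z_s/g+\rho(\tau_z\wedge u-s)\ge1$. The set $\{z:\tau_z\ge u\}$ has measure $(g\wedge\min_{[s,u]}Z)^+$. Integrating the differential inequality thus gives
\begin{equation}\label{eq:owed}
F_u+Z_u\ge\int_0^gA_z(u)\,dz.
\end{equation}
If $\tau_y\le t$, then $Z_{\tau_y}=y$, and $\tau_z\le\tau_y$ for $z\ge y$. Taking $u=\tau_y$ in \eqref{eq:owed} and using $A_z\ge1$ for $z<y$ yields $F_{\tau_y}\ge\int_y^gA_z(t)\,dz$. As $F$ is nondecreasing, it follows that $F_u\ge\int_{\{\tau_z\le u\}}A_z(t)\,dz$ for all $u$. Since $D-k$ is nonnegative and nonincreasing on $[s,t]$, integration by parts gives
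\[
\int_s^t(D-k)\,dF\ge\int_{\{\tau_z\le t\}}\big(D(\tau_z)-k\big)A_z(t)\,dz.
\]
To conclude, add $k$ times \eqref{eq:owed} at $u=t$.
\end{proof}

For a plan $a$ and $z\in(0,x)$, let $\tau^a_z$ be the first time the balance falls below $z$. The set $\{z:\tau^a_z>t\}$ has measure $p^a_t$, so for any smooth function $\phi$,
\begin{equation}\label{eq:fubini}
\int_0^x\phi(\tau^a_z\wedge t)\,dz=x\phi(0)+\int_0^t\phi'(s)p^a_s\,ds.
\end{equation}
The costs $X$ and $N$ satisfy
\begin{gather}
\int_0^xh(\tau^a_z\wedge t)\,dz\le X^a_t\le\int_0^xc(\tau^a_z\wedge t)\,dz,\label{eq:Xb}\\
\int_{\{\tau^a_z\le t\}}h(\tau^a_z)\,dz+Kp^a_t\le N^a_t\le\int_{\{\tau^a_z\le t\}}c(\tau^a_z)\,dz+n(t)p^a_t.\label{eq:Nb}
\end{gather}
The upper bounds follow from \eqref{eq:ident}, \eqref{eq:fubini} and $I\ge0$. The lower bounds follow from Lemma~\ref{lem:layer} with $s=0$, $g=x$, $Z=b^a$ and $f=a1_{\{b^a>0\}}$, taking $k=D(t)$ and $k=\kappa$, respectively. These bounds hold for $\omega=0$ as well.

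\subsection{Two Futures}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Set $Z:=\tilde b-b$, $g:=\tilde p_\theta-p_\theta\in[0,Z_\theta]$, $\Delta:=\Pi_\theta-\tilde\Pi_\theta$, and
\[
H(t):=D(t)\big(Z_\theta+\rho g(t-\theta)\big),\qquad t\in[\theta,T].
\]
The right side of \eqref{eq:two} equals
\begin{equation}\label{eq:target}
\Delta+\max\big\{-\omega H(T),\ B(\theta)p_\theta-H(\theta)\big\},
\end{equation}
which is nonincreasing in $\omega$. As $-H'/D$ is nondecreasing and $B'=-\beta D$, the endpoint principle applies to both $-H$ and $Bp_\theta-H$.

\emph{Step 1: while $\tilde p\ge p$, the difference behaves like a loan.} Suppose that $\tilde p\ge p$ on $[\theta,t]$. On this interval $\tilde b=0$ implies $b=0$, so
\[
f:=\tilde\alpha1_{\{\tilde b>0\}}-\alpha1_{\{b>0\}}\ge0,\qquad Z'=\rho(\tilde p-p)-f.
\]
Moreover,
\[
\tilde p_u=\tilde p_\theta\wedge\min_{[\theta,u]}\tilde b\ge(p_\theta+g)\wedge\Big(\min_{[\theta,u]}b+\min_{[\theta,u]}Z\Big)\ge p_u+g\wedge\min_{[\theta,u]}Z.
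\]
If $g>0$, Lemma~\ref{lem:layer} therefore applies. Its integrand is either $H(\tau_z)/g$ or $kH(t)/(gD(t))$. As $H\ge H(\theta)\wedge H(t)$ on $[\theta,t]$, we obtain
\begin{equation}\label{eq:gap}
\int_\theta^tDf+kZ_t\ge\min\Big\{H(\theta),\ \frac k{D(t)}H(t)\Big\},\qquad0\le k\le D(t).
\end{equation}
If $g=0$, then \eqref{eq:gap} follows directly from $Z'\ge-f$.

\emph{Step 2: the principals never cross.} If $\tilde p\ge p$ on $[\theta,T]$, then \eqref{eq:gap} with $t=T$ and $k=\kappa$ gives
\[
J-\tilde J\le\Delta-\min\{H(\theta),\omega H(T)\},
\]
which is at most \eqref{eq:target}.

\emph{Step 3: the principals cross.} Otherwise, let $\sigma:=\inf\{t\ge\theta:\tilde p_t<p_t\}<T$. By continuity, $\tilde p_\sigma=p_\sigma$. There are times $t\downarrow\sigma$ with $\tilde p_t<p_t\le\tilde p_\sigma$, which forces $\tilde I_\sigma=0$. Lemma~\ref{lem:comp} now gives $p\ge\tilde p$ and $I\ge\tilde I$ on $[\sigma,T]$. By \eqref{eq:ident},
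\[
J-\tilde J\le X_\sigma-\tilde X_\sigma+\beta\int_\sigma^TD(p-\tilde p)\le X_\sigma-\tilde X_\sigma+B(\sigma)p_\theta.
\]
Using \eqref{eq:gap} with $t=\sigma$ and $k=D(\sigma)$, we get
\[
J-\tilde J\le\Delta+\max\big\{B(\sigma)p_\theta-H(\theta),\ B(\sigma)p_\theta-H(\sigma)\big\}.
\]
The first term in the maximum is at most $B(\theta)p_\theta-H(\theta)$. By the endpoint principle on $[\theta,T]$, the second is at most the larger of $B(\theta)p_\theta-H(\theta)$ and $-H(T)$. Since $-H(T)\le-\omega H(T)$, the bound \eqref{eq:target} follows.
\end{proof}

\subsection{Upper Bounds}

In this subsection, $p$, $\tau_z$, $X$ and $N$ refer to maximum payments, and $a$ is an arbitrary plan. Lemma~\ref{lem:comp} gives $p\le p^a$ and $I\le I^a$, and hence $\tau_z\le\tau^a_z$. As $h$ increases on $[0,\bar t]$, the bounds \eqref{eq:Xb} and \eqref{eq:Nb} imply, for $t\le\bar t$,
\begin{equation}\label{eq:rival}
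X^a_t\ge\int_0^xh(\tau_z\wedge t)\,dz,\qquad N^a_t\ge\int_{\{\tau_z\le t\}}\big(h(\tau_z)\wedge K\big)\,dz+Kp_t.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:simple}(i)]
Write $R=R^*$ and $\chi:=c-Rh$. By \eqref{eq:Qbounds}, $\chi(0)=1-R<0$ and $\chi(t^*)\le c(t^*)-C<0$. The endpoint principle gives $\chi<0$ on $[0,t^*]$. By \eqref{eq:fubini}, the left side of \eqref{eq:rule} minus the right side, evaluated at time $t$, is the continuous function
\[
G_t=\int_{\{\tau_z\le t\}}\chi(\tau_z)\,dz+\big(C-Rh(t)\big)p_t.
\]
We have $G_0=(C-R)x>0$ and $G_{t^*}\le0$. Therefore $\theta\in(0,t^*]$ and $G_\theta=0$.

The dynamics are homogeneous, so a loan of $Rx$ repaid at rate $Ra$ has principal $Rp^a$, accrued interest $RI^a$ and cost $RJ(a)$. Apply Lemma~\ref{lem:two} with the borrower's loan as the first loan and this one as the second. It then suffices to show that
\begin{equation}\label{eq:goal}
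X_\theta+B(\theta)p_\theta-RX^a_\theta\le0\qquad\text{and}\qquad N_\theta-RN^a_\theta\le0.
\end{equation}
The last statement of that lemma covers higher tax rates.

By \eqref{eq:Xb} and \eqref{eq:rival}, the first expression in \eqref{eq:goal} is at most $G_\theta=0$. By \eqref{eq:Nb} and \eqref{eq:rival}, the second is at most
\begin{equation}\label{eq:second}
\int_{\{\tau_z\le\theta\}}\max\big\{\chi(\tau_z),\,c(\tau_z)-RK\big\}\,dz+\big(n(\theta)-RK\big)p_\theta.
\end{equation}
Let $\lambda:=w(\theta)^+/B(\theta)$. We show, term by term, that \eqref{eq:second} is at most $-\lambda G_\theta=0$.

For the last term, the inequality $Q(\theta)\le R$ reads
\begin{equation}\label{eq:lambda}
n(\theta)-RK+\lambda\big(C-Rh(\theta)\big)\le0,
\end{equation}
which is the required bound. For the integrand, $\chi\le-\lambda\chi$ holds because $\chi<0$. It remains to check that
\[
\psi:=c-RK+\lambda\chi\le0\quad\text{on }[0,\theta].
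\]
The value $\psi(\theta)$ is the left side of \eqref{eq:lambda} plus $w(\theta)-w(\theta)^+$, so $\psi(\theta)\le0$. With $\nu:=1+\lambda-\lambda R$, we have
\[
\psi(0)=\nu-RK,\qquad\psi'(s)=D(s)(\nu\beta+\lambda Rr\rho s).
\]
If $\nu\ge0$, then $\psi$ is nondecreasing. If $\nu<0$, then $\psi(0)<0$ and the endpoint principle applies. In both cases $\psi\le0$ on $[0,\theta]$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:cancelsimple}]
Let $\alpha$ be the plan of the rule and $\theta\le t^\circ$ its enrollment time.

\emph{Step 1: reduction to a single discharge.} A total cancellation has the same effect on all costs as setting $m=M=0$ from that date and $\omega=0$. We may thus assume that $\Gamma_t:=\prod_{s_i\le t}\gamma_i$ is positive. Dividing balances, payments and payment bounds by $\Gamma_t$ yields a loan without cancellations. In the rest of this proof, $\Pi$, $X$, $p$ and $\tau_z$ refer to this rescaled loan.

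Let $S$ be an auxiliary random time in $(0,T)\cup\{\infty\}$ with $\mathbb P(S>t)=\Gamma_t$ for $t\le T$. The original cost of any plan is $\E[J^S]$. Here $J^S$ is the present value of its rescaled payments up to $S$ if $S<\infty$, and $J^\infty$ is its full rescaled cost. The definition of the rule gives
\begin{equation}\label{eq:budget}
\E[\Pi_{S\wedge\theta}]\le V^*x,\qquad\text{and}\qquad\Pi_\theta\ge V^*x\ \text{ if }\theta<t^\circ.
\end{equation}

\emph{Step 2: the bound at enrollment.} By \eqref{eq:Xb} and \eqref{eq:rival},
\[
P:=X_\theta+B(\theta)p_\theta-X^a_\theta\le(c-h)(\theta)\,x+B(\theta)p_\theta.
\]
We claim that $P\le V^*x$. Note that
\begin{equation}\label{eq:U}
U=\frac{B\,(c-D)+D\,(C-h)}{B+D},
\end{equation}
so $U(t^\circ)=C-h(t^\circ)$. If $\theta=t^\circ$, the claim follows from $p_\theta\le x$. If $\theta<t^\circ$, then \eqref{eq:Xb} gives $\Pi_\theta\le c(\theta)x-D(\theta)p_\theta$. Hence
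\[
B(\theta)\Pi_\theta+D(\theta)P\le\big(B(\theta)+D(\theta)\big)U(\theta)\,x,
\]
and the claim follows from $U(\theta)\le V^*$ and $\Pi_\theta\ge V^*x$.

\emph{Step 3: averaging.} If $S\le\theta$, then $J^S(\alpha)-J^S(a)\le\Pi_S$. If $S>\theta$, set both payment rates to zero after $S$ and apply Lemma~\ref{lem:two} with $\omega=0$. Its bound covers all tax rates, and gives
\[
J^S(\alpha)-J^S(a)\le\max\{\Pi_\theta,P\}\le\max\{\Pi_\theta,V^*x\}.
\]
If $\Pi_\theta\le V^*x$, the difference is at most $V^*x$ for every $S$. Otherwise it is at most $\Pi_{S\wedge\theta}$, and \eqref{eq:budget} completes the proof.
\end{proof}

\subsection{Lower Bounds}

Fix a small $\delta>0$. An \emph{optional lump} is an interval of length $\delta$ on which $m=0$ and $M=x(1+\rho T)/\delta$, enough to clear any balance. A \emph{mandatory lump} is the same with $m=M$. Below, $o(1)$ refers to $\delta\downarrow0$, and costs are per dollar of initial balance.

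\begin{lemma}\label{lem:lower}
Let $\omega\in[0,1)$ and $t\in[0,\bar t)$, and evaluate $B,h,n,w$ at $t$.
\begin{itemize}
\item[(i)] For any enrollment rule and $q\in[0,1)$, there is a scenario in which either
\[
J\ge n+qw+o(1),\quad v\le K,\qquad\text{or}\qquad J\ge C-qB+o(1),\quad v\le h+o(1).
\]
\item[(ii)] For any deterministic strategy, there are $y\in[0,1]$ and a scenario in which $J=h+yB+o(1)$ and $v\le h+o(1)$. If $y<1$, there is also a scenario in which $J=h-yw+o(1)$ and $v\le K$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $m=0$. Let $M=\rho x$ on $[0,t]$, $M=\rho x+qx/\delta$ on $(t,t+\delta]$, and $M=0$ afterwards. Paying nothing shows that $v\le K$. If the rule pays the maximum throughout $[0,t+\delta]$, its cost is $n+qw+o(1)$.

Otherwise it enrolls at some $u<t+\delta$, with principal $(1-q')x$. Here $q'\le q+o(1)$, and $q'=0$ if $u\le t$. Choose $u'$ with $u<u'<(u\wedge t)+\delta$, and change the scenario after $u'$. First offer an optional lump. Then set $m=M=\rho(1-q')x$ until $T-\delta$, and end with a mandatory lump.

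By nonanticipation, the rule still pays $0<M$ on $(u,u')$. It has therefore enrolled, and pays $m$ from then on. Its accrued interest stays $o(1)$, so by \eqref{eq:ident} its cost is $C-q'B(u)+o(1)\ge C-qB(t)+o(1)$. The plan that pays nothing until the optional lump and then clears the loan costs $h(u)+o(1)\le h(t)+o(1)$.

(ii) Let $m=M=0$ except for an optional lump on $(t,t+\delta]$, so that $v\le K$. Let $yx$ be the strategy's principal at $t+\delta$. By \eqref{eq:ident}, $X_{t+\delta}/x=h+o(1)$. If $y<1$, accrued interest vanished at some time during the lump, so $I_{t+\delta}\le\rho x\delta$. The cost is then $N_{t+\delta}/x=h-yw+o(1)$.

For the other scenario, set $m=M=\rho yx+I_{t+\delta}/\delta$ on $(t+\delta,t+2\delta]$, then $m=M=\rho yx$ until $T-\delta$, and end with a mandatory lump. The strategy acts as before up to $t+\delta$, and by \eqref{eq:ident} it costs $h+yB+o(1)$. Clearing the loan during the optional lump costs $h+o(1)$.
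\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:simple}(ii) and (iii)]
Fix $t\in[0,t^*]$. By Lemma~\ref{lem:lower}(i), the ratio of any enrollment rule is at least
\[
\min\Big\{\frac{n+qw}K,\ \frac{C-qB}h\Big\}\qquad\text{for all }q\in[0,1).
\]
If $w\le0$, the choice $q=0$ gives $n/K=Q(t)$. If $w>0$, then $h-K=w+\rho t(D-\kappa)>0$. The first fraction is then at most the second at $q=0$, and exceeds it at $q=1$. They agree at some $q\in[0,1)$, and their common value is
\[
\frac{B(n+qw)+w(C-qB)}{BK+wh}=Q(t).
\]
This proves (ii).

For (iii), note that $w(t)<0$ implies $Q(t)=n(t)/K\le Q(t^*)$. As $w(t^*)\ge0$, the maximum in \eqref{eq:Rstar} is attained at some $t$ with $w(t)\ge0$. At this point $R^*=c(B+w)/(BK+wh)$. Apply Lemma~\ref{lem:lower}(ii). If $y=1$, then up to $o(1)$ the ratio is at least
\[
1+\frac Bh\ge\frac Cc\ge\frac hc\,R^*,
\]
by \eqref{eq:Qbounds}. If $y<1$, then up to $o(1)$ it is at least
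\[
\max\Big\{\frac{h-yw}K,\ \frac{h+yB}h\Big\}\ge\frac{B(h-yw)+w(h+yB)}{BK+wh}=\frac hc\,R^*.
\]
Finally, $h/c$ is nonincreasing. Indeed, its derivative has the sign of $\beta(c-h)-r\rho tc$, and $\beta(c-h)\le\beta\rho t(1-D)=r\rho t(c-1)$. Thus $h(t)/c(t)\ge h(t^*)/c(t^*)$. If $r=0$, then $h=c$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:cancelsimple}]
Take $\omega=0$ and no cancellations, so that $K=0$, $w=D$ and $n=c-D$. Fix $t\in[0,t^\circ]$, where $c-D\le U\le C-h$ by \eqref{eq:U}.

By Lemma~\ref{lem:lower}(i), an enrollment rule has regret at least $\min\{c-D+qD,\ C-h-qB\}$. The two terms agree at some $q\in[0,1)$, with common value $U(t)$. Hence its regret is at least $V^*$.

By Lemma~\ref{lem:lower}(ii), any deterministic strategy has regret at least the smaller of $B$ and
\[
\inf_{y\in[0,1]}\max\{h-yD,\ yB\}\ge\frac{hB}{B+D}=U-(c-h).
\]
As $B=(C-h)-(c-h)\ge U-(c-h)$, the regret is at least $U(t)-(c-h)(t)$. Choose $t$ to maximize $U$, and recall that $c-h$ is nondecreasing.
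\end{proof}

\section{Conclusion}\label{sec:conc}

The cheapest repayment plan for a student loan requires knowledge of future income, but a plan within an explicit factor of its cost does not. With compound interest, tapering payments after the critical horizon attains the best possible factor, and the same guarantee holds for expected cost and for monotone, homogeneous measures of risk under any law of income. With simple interest, a rule based on the history of the principal is the best way to time a single enrollment, for every balance. When policy is unknown as well, enrolling after a fixed budget is spent minimizes regret under compound interest. With a deadline added, it does so among enrollment rules under simple interest and proportional cancellations.

For simple interest and a positive discount rate, the exact ratio over all strategies remains undetermined, as does the benefit of randomization. In the two calibrations considered, deterministic strategies that switch repeatedly could lower the ratio by less than 0.04.

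\begin{thebibliography}{99}

\bibitem{CEY} S.~Catherine, M.~Ebrahimian, and C.~Yannelis, \emph{How do income-driven repayment plans benefit student debt borrowers?}, NBER Working Paper 33059, 2024.

\bibitem{EFKT} R.~El-Yaniv, A.~Fiat, R.~M. Karp, and G.~Turpin, \emph{Optimal search and one-way trading online algorithms}, Algorithmica, 30 (2001), pp.~101--139.

\bibitem{EKL} R.~El-Yaniv, R.~Kaniel, and N.~Linial, \emph{Competitive optimal on-line leasing}, Algorithmica, 25 (1999), pp.~116--140.

\bibitem{EK} R.~El-Yaniv and R.~M. Karp, \emph{Nearly optimal competitive online replacement policies}, Math. Oper. Res., 22 (1997), pp.~814--839.

\bibitem{GH} P.~Guasoni and Y.-J. Huang, \emph{Minimizing the repayment cost of federal student loans}, SIAM Rev., 64 (2022), pp.~689--709.

\bibitem{GHK} P.~Guasoni, Y.-J. Huang, and S.~Khalili, \emph{American student loans: Repayment and valuation}, SIAM J. Financial Math., 12 (2021), pp.~SC16--SC30.

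\bibitem{KMRS} A.~R. Karlin, M.~S. Manasse, L.~Rudolph, and D.~D. Sleator, \emph{Competitive snoopy caching}, Algorithmica, 3 (1988), pp.~79--119.

\bibitem{KS} U.~Krengel and L.~Sucheston, \emph{Semiamarts and finite values}, Bull. Amer. Math. Soc., 83 (1977), pp.~745--747.

\bibitem{Man} C.~F. Manski, \emph{Diversified treatment under ambiguity}, Internat. Econom. Rev., 50 (2009), pp.~1013--1041.

\bibitem{PSK} M.~Purohit, Z.~Svitkina, and R.~Kumar, \emph{Improving online algorithms via ML predictions}, in Advances in Neural Information Processing Systems 31, 2018.

\bibitem{Sav} L.~J. Savage, \emph{The theory of statistical decision}, J. Amer. Statist. Assoc., 46 (1951), pp.~55--67.

\bibitem{ST} D.~D. Sleator and R.~E. Tarjan, \emph{Amortized efficiency of list update and paging rules}, Comm. ACM, 28 (1985), pp.~202--208.

\end{thebibliography}

\end{document}
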